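# Input-to-State Stabilization of Uncertain Polynomial Systems under the Circle Criterion: Peak Bounds Independent of Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banderchuk, Coutinho and Camponogara gave linear matrix inequalities (LMIs) that make an uncertain polynomial discrete-time system locally input-to-state stable (ISS) and confine its state to one ellipsoid. We replace their dissipation inequality by a chain of inequalities with different decay rates, of which theirs is the one-link case.

Our main result assumes that the uncertain and nonlinear terms have a norm-bounded description whose optimal $H_\infty$ loop gain $\delta$ is less than one. Two semidefinite programs, with no line search, then give a feedback and an invariant set. The resulting peak bound is at most $c_0n\sqrt m\,(1-\delta)^{-c_0n}$ times the optimum over all causal controllers, provided that the state domain contains a ball of this radius. Here $n$ is the order, $m$ is at most one plus the number of uncertain parameters, and $c_0$ is an absolute constant.

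This factor does not involve the time constants of the plant, whereas the loss of a single ellipsoid is unbounded already for $n=2$. The certificate tolerates time-varying parameters. For such certificates, measured against the constant-parameter optimum, the exponent has the right order.

## I. INTRODUCTION

A learning controller can be used safely if an inner loop keeps the plant stable whatever the learner does. For uncertain polynomial plants, [1] designs such a loop by LMIs, treating the output of an echo state network (ESN) as a bounded disturbance. The method builds on [2] and belongs to the invariant-ellipsoid approach of [3]. Among later works, [4] develops a two-layer scheme for recurrent neural models, [5] certifies global optimality within a family of invariant ellipsoids, and [6] minimizes a peak-to-peak bound with dynamic integral quadratic constraints.

The bounds of [1] and [6] use a single decay rate. The slowest mode dictates this rate, which inflates the estimate along fast modes. Such conservatism is known even for linear systems [7]. Polyhedral methods [8] avoid it, at the price of sets that can be very complex.

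For a linear time-invariant system of order $n$, Boyd and Doyle [9] bound the peak gain by $2n+1$ times the $H_\infty$ norm, whatever the time constants. Combined with the $\ell_\infty$ small-gain theorem, this covers nonlinear or time-varying perturbations with loop gain $\delta$ of order $1/n$. The circle criterion gives ISS for all $\delta<1$ [10], but the classical peak estimates use exponential weighting [11] and again depend on the time constants. To our knowledge, no bound depending only on $n$ and $\delta$ was available on this range.

This paper proves such a bound and uses it to improve [1, Theorem 1].

- Theorem 1 is a Boyd–Doyle inequality for nonlinear and time-varying loops of gain less than one. It comes with an LMI certificate.
- Theorem 2 gives LMIs for the whole class of [1]. For a gain obtained from [1], they reproduce the bound of [1] as a special case.
- Theorem 3 is the main result. When $\delta<1$, it gives a design whose bound is within a time-scale-independent factor of the optimum over all causal controllers. The state domain must contain a ball whose radius is that bound, or else the disturbance set is scaled down.
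- Theorem 4 shows that the exponential part of this factor is unavoidable for bounds that, like those of [1], remain valid under parameter variation.

Section II states the problem, and Section III develops the tools. Section IV presents the design, Section V compares it with [1] and [6], and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $x_+=x(k+1)$. For a signal, $\|x\|_\infty=\sup_k\|x(k)\|$. For a transfer matrix, $\|T\|_\infty$ is the $H_\infty$ norm. The symbol $\star$ marks symmetric blocks, $*$ is convolution and $\mathbb E$ is expectation. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

## II. PROBLEM STATEMENT

We study the plants of [1],

$$x_+=A(x,\theta)x+B_u(\theta)u_1+B_w(\theta)w,\qquad z=Cx+Du_1=\begin{bmatrix}x\\ D_uu_1\end{bmatrix}.\tag{1}$$

Here $x\in\mathbb R^n$, $u_1$ is the robust control, and $w$ stacks the normalized ESN output $u_2$ and disturbance $d$. The matrix $A$ is polynomial in $x$, and $A$, $B_u$, $B_w$ are affine in $\theta$. The criterion of [1] is the case $D_u=0$. Throughout, we assume the following.

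- **A1)** $\mathcal X=\{x:h_l^Tx\le1,\ l=1,\dots,n_h\}$ is a polytope.
- **A2)** $\theta$ lies in a polytope $\Theta\subset\mathbb R^{n_\theta}$.
- **A3)** $w$ lies in the unit ball $\mathcal W$, and $B_w\not\equiv0$.

Let $m\le n_\theta+1$ be the dimension of the linear span of the matrices $B_w(\theta)$. Thus $m=1$ if $B_w$ is known.

Fix $q$ at least as large as the degree of $A$, and let $\mathsf m(x)$ list the monomials of degree at most $q$. Consider a symmetric matrix $S(x,\theta)$ that is affine in $\theta$. We write $S\succeq_c0$ if, for each vertex $\theta$ of $\Theta$,

$$S(x,\theta)=(\mathsf m(x)\otimes I)^T\,\Xi_\theta(x)\,(\mathsf m(x)\otimes I)$$

with $\Xi_\theta$ affine in $x$ and positive semidefinite at the vertices of $\mathcal X$.

This is a finite set of LMIs and linear equations, and it implies $S\succeq0$ on $\mathcal X\times\Theta$. The converse holds if $S$ is affine in $x$. The relation is preserved by sums and by constant congruences.

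For the performance guarantee we add one assumption.

- **A4)** There are a stabilizable pair $(A_0,B_0)$, a constant $E$ and a matrix $\Delta(x,\theta)$ with
$$[A\ \ B_u]=[A_0\ \ B_0]+E\Delta\,[C\ \ D],\qquad \begin{bmatrix}I&\star\\ \Delta&I\end{bmatrix}\succeq_c0,\tag{2}$$
and $\delta:=\beta(EE^T)<1$.

Here, for $W\succeq0$,

$$\beta(W)=\inf_K\big\|(C+DK)(\xi I-A_0-B_0K)^{-1}W^{1/2}\big\|_\infty ,$$

the infimum being over stabilizing constant gains. We also put $\tau=\beta(I)\ge1$. This number is large when the plant has modes that are hard to speed up.

The benchmark is

$$\gamma^\star=\sup_{\theta\in\Theta}\ \inf_{\text{controllers}}\ \sup_{w(k)\in\mathcal W}\|z\|_\infty,\qquad x(0)=0.\tag{3}$$

In (3), $\theta$ is constant. A controller is any rule that computes $u_1(k)$ from $\theta$ and $w(0),\dots,w(k-1)$ and keeps $x$ in $\mathcal X$. Hiding $\theta$ or letting it vary can only increase the optimum.

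- **Robust Control Problem:** find $u_1=K(x)x$ and an invariant set $\mathcal R\subset\mathcal X$ on which the loop is ISS and $\|z\|\le\gamma$, with $\gamma/\gamma^\star$ bounded independently of the time constants.

**Remark 1.** A known polynomial feedback may first be absorbed into $A$, for instance to cancel matched nonlinearities. If $D_u=0$, this changes neither $z$ nor $\gamma^\star$. An uncertain $B_u$ is covered by taking $D_u\ne0$.

**Remark 2.** The condition $\delta<1$ says that some constant gain quadratically stabilizes (2) for all contractions $\Delta$ [12]. If $\|\Delta\|\le1$ is only known pointwise, all results below hold with $\succeq_c$ read pointwise.

## III. INSTRUMENTAL RESULTS

### A. Input-to-State Stability

The first lemma is a comparison argument for vector Lyapunov functions. Intersections of ellipsoids are used as invariant sets in, e.g., [13].

**Lemma 1.** Let $1\ge\mu_1>\dots>\mu_N>0$ and $s_i>0$. Let $V_i(x)=x^TP_ix$ with $P_i\succeq0$ and $P_{N+1}=0$. Put $\gamma_i^2=\sum_{j\ge i}s_j$, $\gamma=\gamma_1$, and

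$$\mathcal R=\{x:V_i(x)\le\gamma_i^2,\ i=1,\dots,N\}.\tag{4}$$

Suppose that $\mathcal R\subset\mathcal X$ and that, whenever $x\in\mathcal X$, we have $\|z\|^2\le V_1(x)$ and

$$V_i(x_+)\le(1-\mu_i)V_i(x)+\mu_iV_{i+1}(x)+\mu_is_i\|w\|^2,\qquad i=1,\dots,N.\tag{5}$$

Then $\mathcal R$ is a neighborhood of the origin that is invariant for $w(k)\in\mathcal W$. For some $M$ and all $x(0)\in\mathcal R$,

$$\|z(k)\|^2\le M(1-\mu_N)^k\|x(0)\|^2+\gamma^2\|w\|_\infty^2.\tag{6}$$

*Proof.* Let $\|w\|_\infty\le\bar w$ and $e_i=V_i-\gamma_i^2\bar w^2$, with $e_{N+1}=0$. By (5),
$$e_i(k+1)\le(1-\mu_i)e_i(k)+\mu_ie_{i+1}(k).$$
Taking $\bar w=1$ gives invariance. The matrix of this recursion is nonnegative and has the distinct eigenvalues $1-\mu_i$. Taking $\bar w=\|w\|_\infty$ and using $e_i(0)\le V_i(x(0))$ gives (6). ∎

### B. A Lower Bound for All Controllers

Assume A4. Let $\mathcal N=\{(p,\zeta):B_0^Tp+D^T\zeta=0\}$ and $p_+=A_0^Tp+C^T\zeta$. A *test pair* is a centered Gaussian vector $(p,\zeta)$ in $\mathcal N$ with $\operatorname{Cov}p_+\succeq\operatorname{Cov}p$.

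**Lemma 2.** $\beta(W)^2$ is the least $b\ge0$ such that $\mathbb E\,p_+^TWp_+\le b\,\mathbb E\|\zeta\|^2$ for all test pairs. In particular, $\beta^2$ is subadditive and positively homogeneous.

*Proof.* By the bounded real and elimination lemmas [14], $\beta(W)^2<b$ holds for a given $b>0$ if and only if, for some $R\succ0$, the form

$$p^TRp+b\|\zeta\|^2-p_+^T(R+W)p_+\tag{7}$$

is positive definite on $\mathcal N$. Taking expectations proves the stated inequality for every $b>\beta(W)^2$.

Now let $0<b\le\beta(W)^2$. Separate the convex family (7) from the open cone of positive definite forms. This gives a nonzero covariance on $\mathcal N$ under which (7) has nonpositive mean for every $R\succ0$. The Gaussian vector with this covariance is therefore a test pair with $\mathbb E\,p_+^TWp_+\ge b\,\mathbb E\|\zeta\|^2$.

It remains to exclude $\zeta=0$. In that case $p_+=F^Tp$ for a Schur matrix $F=A_0+B_0K$. Then $F^T(\operatorname{Cov}p)F\succeq\operatorname{Cov}p$ forces $p=0$, a contradiction. ∎

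The next proof uses the Gaussian averaging behind the little Grothendieck theorem [15].

**Lemma 3.** There is a matrix $W$, determined by the vertex values of $B_w$, such that $W\succeq B_w(\theta)B_w(\theta)^T$ on $\Theta$ and $\beta(W)\le\sqrt{2\pi m}\,\gamma^\star$.

*Proof.* Fix $\theta$ and a controller in (3) with peak $\gamma<\infty$. Let $\mathcal S$ be the set of values taken by $Ax+B_uu_1$ along its trajectories. This set is bounded, so $h(p)=\sup_{s\in\mathcal S}p^Ts$ is finite and convex.

Every $x\in\mathcal S+B_w\mathcal W$ is reached. With the control applied there, $A_0x+B_0u_1+E\Delta z\in\mathcal S$. On $\mathcal N$ we have $p_+^Tx=p^T(A_0x+B_0u_1)+\zeta^Tz$. Maximizing over such $x$ gives

$$h(p_+)+\|B_w^Tp_+\|\le h(p)+\gamma\|E^Tp\|+\gamma\|\zeta\|.\tag{8}$$

Average (8) over a test pair, using three facts.

- $p_+$ has the law of $p$ plus an independent centered Gaussian vector. Hence $\mathbb Eh(p_+)\ge\mathbb Eh(p)$.
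- By Lemma 2, $\mathbb E\|E^Tp\|^2\le\mathbb E\|E^Tp_+\|^2\le\delta^2\,\mathbb E\|\zeta\|^2$.
- A centered Gaussian vector $y$ satisfies $\mathbb E\|y\|\ge(\frac2\pi\mathbb E\|y\|^2)^{1/2}$. This follows by diagonalization from $(\sum a_jg_j^2)^{1/2}\ge\sum a_j|g_j|$, valid for $a_j\ge0$ with $\sum a_j=1$.

Lemma 2 now yields $\beta(B_wB_w^T)\le\sqrt{\pi/2}\,(1+\delta)\gamma$. Hence $\beta(B_w(\theta)B_w(\theta)^T)\le\sqrt{2\pi}\,\gamma^\star$ for every $\theta$.

Let $v_l\in\mathbb R^m$ be the coordinates of the vertex values $B_l$ of $B_w$ in their span. The Kiefer–Wolfowitz theorem [16] gives probabilities $\omega_l$ such that $\Sigma=\sum\omega_lv_lv_l^T$ is invertible and $v^T\Sigma^{-1}v\le m$ on the convex hull of the $v_l$.

If $v$ represents $B_w(\theta)$, put $c_l=v_l^T\Sigma^{-1}v$. Then $B_w(\theta)=\sum\omega_lc_lB_l$ and $\sum\omega_lc_l^2\le m$. By Cauchy–Schwarz and Lemma 2, $W=m\sum\omega_lB_lB_l^T$ has both properties. ∎

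### C. A Peak Form of the Circle Criterion

In this subsection $\mu_i=2^{1-i}$. We first show that a system of order $n$ is active on only about $n$ dyadic time scales. The estimate is in the spirit of the dyadic bounds for Hankel operators in [17].

Let $F$ be an $n\times n$ Schur matrix with eigenvalues $|\lambda_1|\le\dots\le|\lambda_n|$, and put $\nu_j=1-|\lambda_j|^2$. The Takenaka–Malmquist functions

$$\hat\phi_j(a)=\sum_{k\ge0}\phi_j(k)a^k=\frac{\sqrt{\nu_j}}{1-\lambda_ja}\prod_{l<j}\frac{a-\bar\lambda_l}{1-\lambda_la}$$

are orthonormal on the unit circle. They span the ratios of polynomials of degree less than $n$ to $\prod_j(1-\lambda_ja)$; see [18]. Define

$$\pi_{ij}=\min\Big\{\frac{\mu_i}{\nu_j},\frac{\nu_j}{\mu_i}\Big\}+\mu_i\sum_{k\ge0}(k+1)(1-\mu_i)^{2k}|\phi_j(k)|^2,\qquad a_i=\mu_i+\Big(\sum_j\pi_{ij}\Big)^{1/2}.$$

**Lemma 4.** We have $a_1\lesssim\sqrt n$, and $\sum_{i\ge1}\min\{1,ta_i\}\lesssim n\log(1+t)$ for all $t>0$.

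*Proof.* The sum $\sum_i\mu_i(k+1)(1-\mu_i)^{2k}$ is bounded uniformly in $k$. Hence $\sum_i\pi_{ij}\lesssim1$, which gives the first claim.

Let $\Lambda_j=\sum_{l\le j}1/\nu_l$. On the unit circle, $|\hat\phi_j'|\le4\Lambda_j|\hat\phi_j|$. By Cauchy–Schwarz, $\sum_k(k+1)|\phi_j(k)|^2\le5\Lambda_j$.

The Blaschke factors have modulus at most one in the disk. Parseval's identity on $|a|^2=1-\mu_i$ therefore gives $\sum_k(1-\mu_i)^k|\phi_j(k)|^2\le\nu_j/\mu_i$. Since $\mu_i(k+1)(1-\mu_i)^k\le1$, we obtain

$$\pi_{ij}\le6\min\{\mu_i\Lambda_j,\ \nu_j/\mu_i\}.$$

Thus $\pi_{ij}\le6\cdot2^{-\operatorname{dist}(i-1,J_j)}$ when $i-1$ lies outside $J_j=[\log_2(1/\nu_j),\log_2\Lambda_j]$.

The left endpoints of the $J_j$ are nondecreasing, and $\Lambda_j\le2\max\{\Lambda_{j-1},1/\nu_j\}$. So each $J_j$ adds length at most one to the union of its predecessors. Therefore $J=\bigcup_jJ_j$ has length at most $n$ and at most $n$ components.

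For each integer $l\ge0$, the set $\mathcal I_l=\{i:l\le\operatorname{dist}(i-1,J)<l+1\}$ then has at most $4n$ elements. Moreover $\sum_{i\in\mathcal I_l}\sum_j\pi_{ij}\lesssim n2^{-l}$. Cauchy–Schwarz gives $\sum_{i\in\mathcal I_l}(a_i-\mu_i)\lesssim n2^{-l/2}$. Consequently,

$$\sum_i\min\{1,ta_i\}\lesssim n\sum_{l\ge0}\min\{1,t2^{-l/2}\}\lesssim n\log(1+t).\qquad∎$$

**Theorem 1.** There is an absolute constant $c_1$ with the following property. Let $N\ge2$, $\mu_i=2^{1-i}$ and $r=\sqrt{1-\mu_N}$. Let $F\in\mathbb R^{n\times n}$ have spectral radius less than $r$, and let $G$ have full row rank. Suppose that $T(\xi)=H(\xi I-F)^{-1}G$ satisfies $\|T(\xi)\|<\sigma<1$ on $|\xi|=r$.

Then there are $P_1,\dots,P_N\succ0$ and $s_i>0$ with

$$P_1\succeq H^TH,\qquad\sum_{i=1}^Ns_i\le(1-\sigma)^{-c_1n},$$

such that, with $V_i(x)=x^TP_ix$ and $V_{N+1}=0$, for all $x$, $\omega$ and $i$,

$$V_i(Fx+G\omega)\le(1-\mu_i)V_i(x)+\mu_iV_{i+1}(x)+\mu_is_i\big(\|\omega\|^2-\|Hx\|^2\big).\tag{9}$$

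*Proof.* Replace $(F,G)$ by $(F/r,G/r)$, so that $F$ is Schur and $\|T\|_\infty<\sigma$. It suffices to prove (9) for these data with $V_{N+1}=V_N$. Indeed, undoing the scaling multiplies the right side by $r^2=1-\mu_N$, which gives the stated inequalities with $r^2s_i$ in place of $s_i$.

*Step 1: a randomly timed adjoint system.* Let $\ell_1,\dots,\ell_{N-1}$ be independent positive integers with $\Pr(\ell_i>k)=(1-\mu_i)^k$, and let $\ell_N=\infty$. Put $t_i=\sum_{l<i}\ell_l$ and $I_i=[t_i,t_{i+1})$. The index $\iota(k)$ of the interval containing $k$ is a Markov chain.

Consider
$$p_+=F^Tp+H^T\zeta,\qquad y=G^Tp,\qquad p(-1)=0.$$
Here $\zeta(-1)$ is deterministic, $\zeta(k)$ depends only on $\iota(0),\dots,\iota(k)$, and $\mathbb E\sum_k\|\zeta(k)\|^2<\infty$. Write $\|\cdot\|_I$ for the $\ell_2$ norm on $I$, and set

$$Z_0=\|\zeta(-1)\|,\qquad Z_i^2=\mu_i^{-1}\mathbb E\|\zeta\|_{I_i}^2,\qquad |p|_o^2=\sum_{k\ge0}\|G^T(F^T)^kp\|^2 .$$

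Clearly $|F^Tp|_o\le|p|_o$.

The entries of the sequence $(F^k)_{k\ge0}$ lie in the span of the $\phi_j$. Hence $p(t)$ depends only on the orthogonal projection of the reversed past input onto the span of the $\bar\phi_j$. The Hankel norm is at most $\sigma$, so

$$|p(t)|_o^2\le\sigma^2\sum_j\|(\phi_j*\zeta)(t-1)\|^2.\tag{10}$$

*Step 2: the energy entering each interval.* We claim that, with $\alpha_i=c\sigma a_i$ for a large absolute constant $c$,

$$\big(\mathbb E|p(t_i)|_o^2\big)^{1/2}\le\tfrac12\sqrt{\mu_i}\,\alpha_i\sum_{l=0}^{i-1}Z_l.\tag{11}$$

Fix $l<N$ and condition on $\ell_1,\dots,\ell_{l-1}$. There is then a deterministic sequence $\zeta'$ with $\zeta(t_l+k)=\zeta'(k)$ for $k<\ell_l$. For any bounded scalar sequence $\phi$, Parseval's identity gives the conditional estimate

$$\begin{aligned}\mathbb E\|(\phi*\zeta')(\ell_l-1)\|^2&=\mu_l\sum_k(1-\mu_l)^k\|(\phi*\zeta')(k)\|^2\\&\le\mu_l\max_{|a|^2=1-\mu_l}|\hat\phi(a)|^2\ \mathbb E\|\zeta\|_{I_l}^2.\end{aligned}\tag{12}$$

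Split $p(t_i)$ according to when the input was applied.

First take the input on $I_l$, where $l\in\{i-1,i-2\}$ and $l\ge1$. For $\phi=\phi_j$, the factor multiplying the last expectation in (12) is at most $4\min\{\mu_l/\nu_j,\nu_j/\mu_l\}$. Apply (10) at time $t_{l+1}$, and use $|F^Tp|_o\le|p|_o$ and $\mu_l\le4\mu_i$. This input contributes $\lesssim\sigma a_i\sqrt{\mu_i}\,Z_l$ to the left side of (11).

Next let $i\ge3$, and take the inputs at times $-1\le k<t_{i-2}$. Put $\ell=\ell_{i-2}+\ell_{i-1}-2$. Each of these inputs has been multiplied by $F^T$ at least $\ell$ times. By (10), their contribution to $|p(t_i)|_o$ is at most

$$\sigma\Big(\sum_j|\phi_j(\ell)|^2\Big)^{1/2}\sum_{-1\le k<t_{i-2}}\|\zeta(k)\|.$$

The two random factors are independent. Since $\Pr(\ell=k)\le8\mu_i^2(k+1)(1-\mu_i)^{2k}$, the first has mean square at most $8\mu_ia_i^2$. Applying (12) to $\|\zeta'(\cdot)\|$ with $\phi\equiv1$ shows that the second has root mean square at most $2\sum_{l\le i-3}Z_l$.

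For $i\le2$, the input $\zeta(-1)$ contributes at most $\sigma Z_0$, and $a_i\ge\mu_i\ge\frac12$. This proves (11).

*Step 3: choice of weights.* Partition $\{1,\dots,N\}$ into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$. A block starts at $i=1$ and at every $i$ with $\alpha_i\le1-\sigma$.

For block $b$, with first index $i$, let $I$ be the union of its intervals, and put

$$M_b=\sum_{l\in\mathcal B_b}\mu_l^{-1},\quad \bar Z_b^2=M_b\mathbb E\|\zeta\|_I^2,\quad \bar Y_b^2=M_b\mathbb E\|y\|_I^2,\quad u_b=\frac{2^{|\mathcal B_b|/2}\alpha_i}{1-\sigma}.$$

Let $S_b=Z_0+\bar Z_1+\dots+\bar Z_b$ and $L_b=\prod_{b'\le b}(1+u_{b'})$, with $S_0=Z_0$ and $L_0=1$.

We have $M_b\mu_i\le2^{|\mathcal B_b|}$, and Cauchy–Schwarz gives $\sum_{l\in\mathcal B_b}Z_l\le\bar Z_b$. On every sample path, $\|y\|_I\le\|T\|_\infty\|\zeta\|_I+|p(t_i)|_o$. With $\vartheta=\max\{\frac12,\|T\|_\infty/\sigma\}<1$, (11) therefore gives

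$$\bar Y_b/\vartheta\le\sigma\bar Z_b+(1-\sigma)u_bS_{b-1}.$$

Use convexity of the square and $S_b^2\le(1+u_b)(S_{b-1}^2+\bar Z_b^2/u_b)$. This yields

$$\frac{\bar Y_b^2}{\vartheta^2}-\bar Z_b^2\le(1-\sigma)\big(u_b^2S_{b-1}^2-\bar Z_b^2\big)\le\bar s_b\Big(\frac{S_{b-1}^2}{L_{b-1}^2}-\frac{S_b^2}{L_b^2}\Big),$$

where $\bar s_b=(1-\sigma)u_b(1+u_b)L_{b-1}^2\le L_b^2-L_{b-1}^2$.

For $l\in\mathcal B_b$, set $\epsilon_l=M_b/\bar s_b$ and $s_l=1/(\mu_l\epsilon_l)$. Dividing by $\bar s_b$ and summing over $b$ gives

$$\mathbb E\sum_{k\ge0}\epsilon_{\iota(k)}\big(\|y(k)\|^2-\vartheta^2\|\zeta(k)\|^2\big)\le\|\zeta(-1)\|^2.\tag{13}$$

Moreover $\sum_ls_l=\sum_b\bar s_b\le L^2$, where $L$ is the last $L_b$.

Every index that does not start a block has $\alpha_i>1-\sigma$. Every starting index other than $1$ has $\alpha_i\le1-\sigma$. Hence

$$\log L\le\log\Big(1+\frac{2\alpha_1}{1-\sigma}\Big)+2\sum_i\min\Big\{1,\frac{\alpha_i}{1-\sigma}\Big\}\lesssim n\log\frac1{1-\sigma}.$$

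The last step uses Lemma 4 with $t=\sigma/(1-\sigma)$, and $\log(1+ct)\le c\log(1+t)$ for $c\ge1$. This is the required bound on $\sum s_i$.

*Step 4: the quadratic forms.* Start the chain at $\iota(0)=i$ and the adjoint system at $p(0)=p$. Let

$$\mathcal J_i(p,\zeta)=\mathbb E\sum_{k\ge0}\epsilon_{\iota(k)}\big(\|y(k)\|^2-\|\zeta(k)\|^2\big).$$

This is a bounded quadratic form in $p$ and the adapted input $\zeta$. Apply (13) to inputs that vanish before $t_i$. Since $\vartheta<1$, the form $\mathcal J_i(0,\cdot)$ is uniformly negative definite. Therefore $\sup_\zeta\mathcal J_i(p,\zeta)=p^TQ_ip$ for a symmetric matrix $Q_i$.

Taking $\zeta=0$ shows that $Q_i\succeq\epsilon_iGG^T\succ0$, and (13) shows that $HQ_1H^T\preceq I$.

Put $\bar Q_i=(1-\mu_i)Q_i+\mu_iQ_{i+1}$, with $Q_{N+1}=Q_N$. Choosing the first input freely and continuing optimally gives

$$p^TQ_ip\ge\epsilon_i\big(\|G^Tp\|^2-\|\zeta\|^2\big)+(F^Tp+H^T\zeta)^T\bar Q_i(F^Tp+H^T\zeta).$$

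Equivalently, the matrix

$$\operatorname{diag}(Q_i,\epsilon_iI)^{-1/2}\begin{bmatrix}F&G\\H&0\end{bmatrix}\operatorname{diag}(\bar Q_i,\epsilon_iI)^{1/2}$$

has norm at most one. With $P_i=Q_i^{-1}$, this also reads

$$V_i(Fx+G\omega)\le x^T\bar Q_i^{-1}x+\epsilon_i^{-1}\big(\|\omega\|^2-\|Hx\|^2\big).$$

Convexity of the matrix inverse gives $\bar Q_i^{-1}\preceq(1-\mu_i)P_i+\mu_iP_{i+1}$, and (9) follows. Finally, $HQ_1H^T\preceq I$ is equivalent to $P_1\succeq H^TH$. ∎

**Remark 3.** Let $x_+=Fx+G\omega$ be any stable system of order $n$ with $\|T\|_\infty<\sigma<1$ and $x(0)=0$. Append small columns to $G$, take $N$ large, and use the induction in Lemma 1. This gives

$$\|\omega(k)\|^2\le1+\|Hx(k)\|^2\ \ \forall k\quad\Longrightarrow\quad\|Hx(k)\|^2\le(1-\sigma)^{-c_1n}\ \ \forall k.$$

## IV. CONTROL DESIGN

### A. Robust Control Design

For a polynomial gain $K(x)$, write $A_K=A(x,\theta)+B_u(\theta)K(x)$.

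**Theorem 2.** Assume A1–A3. Fix $K(x)$ and $1\ge\mu_1>\dots>\mu_N>0$. Suppose that $P_i\succeq0$ and $s_i>0$ satisfy, with $P_{N+1}=0$ and $\gamma^2=\sum_is_i$,

$$\begin{bmatrix}(1-\mu_i)P_i+\mu_iP_{i+1}&\star&\star\\0&\mu_is_iI&\star\\P_iA_K&P_iB_w&P_i\end{bmatrix}\succeq_c0\quad(i\le N),\qquad\begin{bmatrix}P_1&\star\\C+DK(x)&I\end{bmatrix}\succeq_c0,\tag{14}$$

$$P_1\succeq\gamma^2h_lh_l^T\quad(l\le n_h).\tag{15}$$

Then, under $u_1=K(x)x$, the set (4) lies in $\mathcal X$ and is invariant, $\|z\|\le\gamma$ on it, and the ISS estimate (6) holds. These conclusions remain true if $\theta(k)\in\Theta$ varies arbitrarily.

Moreover, let $D_u=0$. Every solution $(\mu,Q,K(x))$ of [1, Theorem 1] with $Q\preceq\lambda I$ gives a solution of (14)–(15) with $N=1$, the same gain, the same set and $\gamma^2=\lambda$.

*Proof.* Evaluate the matrices in (14) on the vectors $(x,w,-x_+)$ and $(x,-z)$. This gives (5) and $\|z\|^2\le V_1(x)$ on $\mathcal X\times\Theta$. Condition (15) gives $\mathcal R\subset\mathcal X$, so Lemma 1 applies.

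For the second part, the proof in [1] applies a polynomial congruence of degree at most $q$ to its affine vertex LMI. With $G_0$ denoting its slack matrix, this shows that

$$\begin{bmatrix}(1-\mu)(G_0+G_0^T-Q)&\star&\star\\0&\mu I&\star\\-A_KG_0&-B_w&Q\end{bmatrix}\succeq_c0,$$

and $G_0$ is invertible. Add $(1-\mu)(G_0-Q)^TQ^{-1}(G_0-Q)$ to the first block. Then apply the congruence $\sqrt\lambda\operatorname{diag}(G_0^{-1},I,-Q^{-1})$. The result is the first condition in (14) with $\mu_1=\mu$, $P_1=\lambda Q^{-1}$ and $s_1=\lambda$. The remaining conditions become $Q\preceq\lambda I$ and $h_l^TQh_l\le1$. ∎

For a fixed gain and fixed rates, the best bound is found from the semidefinite program

$$\inf_{P_i,\,s_i}\ \sum_is_i\quad\text{subject to (14), (15).}\tag{16}$$

The main result supplies the gain and the rates.

**Theorem 3.** There is an absolute constant $c_0$ with the following property. Assume A1–A4 and $\gamma^\star<\infty$. With $W$ from Lemma 3, set

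$$\eta=\frac{1-\delta}{8n},\qquad g=\frac{\beta(W)}\eta,\qquad G=\Big[E\ \ \ \tfrac1gW^{1/2}\ \ \ \tfrac\eta\tau I\Big].$$

(i) The $H_\infty$ state-feedback LMI for $(A_0,B_0,G,C,D)$ yields a stabilizing constant gain $K$ with closed-loop norm less than $\delta+2\eta$.

(ii) Take any such $K$, the rates $\mu_i=2^{1-i}$ and any $N\ge1+\log_2(\tau/\eta^2)$. Then (14) has a solution with

$$\gamma\le\kappa\gamma^\star,\qquad\kappa=c_0\,n\sqrt m\,(1-\delta)^{-c_0n}.\tag{17}$$

(iii) If $\mathcal X$ contains the ball of radius $\kappa\gamma^\star$ about the origin, this solution also satisfies (15), so Theorem 2 applies. If $\mathcal X$ only contains the ball of radius $\varrho\kappa\gamma^\star$, with $0<\varrho<1$, Theorem 2 applies to disturbances in $\varrho\mathcal W$, with invariant set $\varrho\mathcal R$.

*Proof.* (i) By Lemma 2, $\beta(GG^T)^2\le\delta^2+2\eta^2<(\delta+2\eta)^2$.

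(ii) Put $F=A_0+B_0K$, $H=C+DK$ and $T(\xi)=H(\xi I-F)^{-1}G$. Then $A_K=F+E\Delta H$ and $H^TH\succeq I$. The last block of $G$ shows that, on the unit circle,

$$\|(\xi I-F)^{-1}\|\le\|H(\xi I-F)^{-1}\|\le\tau/\eta.$$

Let $r=\sqrt{1-\mu_N}\le|\xi|\le1$ and $\xi'=\xi/|\xi|$. Then $|\xi-\xi'|\le\mu_N\le\eta^2/\tau$, so $\xi I-F$ is invertible. The resolvent identity

$$T(\xi)=T(\xi')+(\xi'-\xi)H(\xi'I-F)^{-1}(\xi I-F)^{-1}G$$

gives $\|T(\xi)\|\le\delta+2\eta+\eta\|T(\xi)\|$. Hence $\|T(\xi)\|<\sigma:=\delta+4\eta<1$.

Theorem 1 now provides matrices $P_i$ and scalars, which we call $s_i'$. Put $b_i=\mu_is_i'$. By a Schur complement, (9) is

$$\begin{bmatrix}(1-\mu_i)P_i+\mu_iP_{i+1}-b_iH^TH&\star\\P_iF&P_i-P_iGG^TP_i/b_i\end{bmatrix}\succeq0.$$

From (2) and $W\succeq B_wB_w^T$, respectively,

$$\begin{bmatrix}b_iH^TH&\star\\P_iE\Delta H&P_iEE^TP_i/b_i\end{bmatrix}\succeq_c0,\qquad\begin{bmatrix}b_ig^2I&\star\\P_iB_w&P_iWP_i/(b_ig^2)\end{bmatrix}\succeq_c0.$$

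Place the first two of these three matrices in block rows and columns $(1,3)$, and the last in $(2,3)$. Add them and use $GG^T\succeq EE^T+W/g^2$. This gives the first condition in (14) with $s_i=g^2s_i'$. The second condition is $P_1\succeq H^TH$.

We have $1-\sigma=(1-\delta)(1-\frac1{2n})$ and $(1-\frac1{2n})^n\ge\frac12$. Therefore

$$\gamma^2\le\frac{64n^2\beta(W)^2}{(1-\delta)^2}\,2^{c_1}(1-\delta)^{-c_1n},$$

and Lemma 3 gives (17).

(iii) In the first case $\gamma\|h_l\|\le1$, so $P_1\succeq I\succeq\gamma^2h_lh_l^T$. In the second, replace $B_w$ by $\varrho B_w$ and $s_i$ by $\varrho^2s_i$. ∎

The time constants enter only through the number $N$ of links, and they do so logarithmically. The factor $\kappa$ is also independent of the polynomial degree. The value of $c_0$ is not needed in practice, because (16) computes the bound.

### B. Sharpness

**Theorem 4.** Let $n\ge2$ and $\delta\in(0,1)$. There is a plant satisfying A1–A4 with this $n$ and $\delta$, with $m=1$, $D_u=0$ and $\mathcal X$ arbitrarily large, for which every peak bound $\gamma$ valid under time-varying $\theta$ satisfies

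$$\gamma\ge\frac1{3n}\Big(\frac{1+\delta}{1-\delta}\Big)^{n-1}\gamma^\star.$$

In particular, this holds for every bound given by Theorem 2 or by [1, Theorem 1].

*Proof.* As in the linear examples of [9], we use all-pass factors with widely separated poles. Put $\chi=(1+\delta)/(1-\delta)$ and

$$T_j(\xi)=\frac\delta\xi\prod_{l\le j}\frac{1-\lambda_l\xi}{\xi-\lambda_l},\qquad0<\lambda_l<1.$$

Consider the loop $e=1+T_j\omega$, $\omega(k)=\theta(k)e(k)$, started at rest. Let $e_j^*$ be the supremum of $|e(k)|$ over $k$ and over sequences with $|\theta(k)|\le1$. Then $e_0^*=1/(1-\delta)$.

Adding a factor with pole $\lambda$ gives the loop

$$v=T_j\omega,\qquad a_+=\lambda a+(1-\lambda)v,\qquad e=1+(1+\lambda)a-\lambda v.$$

With $\theta\equiv1$, this loop is stable by the small-gain theorem. It converges to an equilibrium that does not depend on $\lambda$ and has $a=\delta/(1-\delta)$.

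Start from this equilibrium and formally set $\lambda=1$. Then $a$ is frozen and $e=\chi-v$. Apply $\theta=0$ until $T_j$ is nearly at rest. Then apply the negative of a finite sequence that nearly attains $e_j^*$. This brings $|e|$ arbitrarily close to $\chi e_j^*$ in finite time.

By continuity on this finite horizon, $\liminf_{\lambda\to1}e_{j+1}^*\ge\chi e_j^*$. Hence the poles can be chosen so that some value of $|e-1|$ for $T_{n-1}$ exceeds any prescribed number below $\chi^{n-1}/(1-\delta)-1$. This threshold is at least $\delta\chi^{n-1}/(1-\delta)$.

Realize $T_{n-1}$ by a pair $(A_0,E)$ with output $x_1$. Scale the other coordinates down until $\|(\xi I-A_0)^{-1}E\|_\infty$ is as close to $\delta$ as we wish. Then rescale $E$ to make this norm equal to $\delta$. Take $B_u=0$, $\Theta=[-1,1]$ and

$$x_+=A_0x+E(\theta x_1+w).$$

The choice $w(k)=\theta(k)$ reproduces the loop above up to an arbitrarily small error. Thus $\gamma\ge\frac23\delta\chi^{n-1}/(1-\delta)$.

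For constant $\theta$, the transfer matrix from $w$ to $x$ has norm at most $\delta/(1-\delta)$. By [9], a stable, strictly proper scalar system of order $n$ has peak gain at most $2n$ times its $H_\infty$ norm. Applying this in each output direction gives $\gamma^\star\le2n\delta/(1-\delta)$. ∎

### C. Adding the ESN

If $u_2$ is included in $w$, as in [1], Theorems 2 and 3 hold for every network whose output respects the amplitude bound. The estimate (6) then contains $u_2$, so it does not force $x\to0$ when $d=0$.

This can be remedied when $D_u=0$. Clip the network output so that $\|u_2\|\le\rho\|x\|$, let $w$ contain only $d$, and replace $E$ by $\tilde E=\sqrt2\,[E\ \ \rho B_0]$. Then $E\Delta x+B_0u_2=\tilde Ev$ with $\|v\|\le\|x\|$.

Suppose that $\tilde\delta=\beta(\tilde E\tilde E^T)<1$, and carry out the design of Theorem 3 with $\tilde E$. Write $B_ww=W^{1/2}w'$ with $\|w'\|\le\|w\|$. Inequality (9) with $\omega=(v,gw',0)$ gives (5).

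Under the condition on $\mathcal X$ in Theorem 3, the plant state is therefore ISS with respect to $d$ alone, with the bound (17) for $\tilde\delta$. This holds for every reservoir size and every training rule, including online training.

## V. ILLUSTRATIVE EXAMPLE

For $0<\varepsilon\le\frac14$, consider the open-loop unstable plant

$$\begin{aligned}x_{1+}&=(1-\varepsilon)x_1+\varepsilon\big(\tfrac12x_2^2+\tfrac13w_2\big),\\x_{2+}&=(2+x_1^2+\theta)x_2+u_1+\tfrac13w_1,\end{aligned}$$

with $\mathcal X=[-1,1]^2$, $|\theta|\le\frac12$ and $z=x$. One step from the origin shows that $\gamma^\star\ge\frac13$. After absorbing the feedback $u_1=-(2+x_1^2)x_2$, A4 holds with $E=\operatorname{diag}(\varepsilon,1)/\sqrt2$ and $\delta=1/\sqrt2$ for every $\varepsilon$.

*One rate.* Take any feedback and any function $V$, quadratic or not, with $V(0)=0$. Suppose that $\{V\le1\}\subset\mathcal X$ is a neighborhood of the origin on which

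$$V_+\le(1-\mu)V+\mu\|w\|^2,\qquad\|x\|^2\le\gamma^2V.$$

With $w=0$ and $x_1(0)>0$, we have $x_1(k)\ge(1-\varepsilon)^kx_1(0)$. This forces $\mu\le2\varepsilon$. From the origin, one of the disturbances $w=(\pm1,0)$ gives $|x_{2+}|\ge\frac13$. This forces $\gamma^2\mu\ge\frac19$. Hence

$$\gamma\ge1/\sqrt{18\varepsilon}.\tag{18}$$

The LMIs of [1] give $x_2^2<V$ for $x\ne0$, so they need $\mu>\frac19$. They are therefore infeasible for $\varepsilon\le\frac1{18}$.

The bound (18) also applies to the peak-to-peak test of [6, Theorem 3], for every multiplier. That test gives exponential stability with a rate $\rho$, so $\rho\ge1-\varepsilon$. Its proof gives $\|z(1)\|^2\le\gamma^2(1-\rho^2)\|w(0)\|^2$ when $x(0)=0$ and $w(1)=0$.

*Two rates.* With the feedback above,

$$A_K=\begin{bmatrix}1-\varepsilon&\varepsilon x_2/2\\0&\theta\end{bmatrix}.$$

Using only that the coefficients $x_2/2$ and $\theta$ have modulus at most $\frac12$, we get

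$$x_{1+}^2\le(1-\varepsilon)x_1^2+\varepsilon\big(\tfrac12x_2^2+\tfrac29w_2^2\big),\qquad x_{2+}^2\le\tfrac12x_2^2+\tfrac29w_1^2.$$

Since $A_K$ is affine in $x$, it follows that (14)–(15) hold with

$$\mu_1=\tfrac12,\quad\mu_2=\varepsilon,\quad P_1=I,\quad P_2=\operatorname{diag}(1,2\varepsilon),\quad s_1=s_2=\tfrac49.$$

Thus $\gamma=\sqrt8/3\le\sqrt8\,\gamma^\star$ for every $\varepsilon$, while (18) diverges as $\varepsilon\to0$.

*The example of [1].* The Van der Pol model in [1] also satisfies A4. Cancel its nonlinearity at $\theta=0.7$. What remains is the term $0.1(\theta-0.7)(1-x_1^2)$ in entry $(2,2)$, so we may take $E=(0,\,0.06,\,0)^T$.

The second condition in (2) reduces to $2+x_1^2\succeq_c0$ and $4-x_1^2\succeq_c0$. The latter follows from

$$4-x_1^2=\begin{bmatrix}1&x_1\end{bmatrix}\begin{bmatrix}4&-x_1\\-x_1&1\end{bmatrix}\begin{bmatrix}1\\x_1\end{bmatrix}.$$

A deadbeat gain gives the transfer matrix $0.06\,\xi^{-3}\big(0.1(\xi-1),\,(\xi-1)^2,\,0.01\big)^T$, so $\delta<\frac14$.

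## VI. CONCLUDING REMARKS

A chain of dissipation inequalities contains the certificate of [1] and retains its polynomial feedback. Under A4, and with a large enough state domain, dyadic rates give a peak bound within $c_0n\sqrt m(1-\delta)^{-c_0n}$ of the optimum over all causal controllers. No factor depending only on $n$, $m$ and $\delta$ exists for a single rate.

Three questions remain open here.

- For plants that violate A4, we prove only that the new conditions contain those of [1].
- The best constant in the exponent of (17) is not determined.
- Theorem 4 uses the constant-parameter benchmark and parameter variation. It does not exclude a smaller factor relative to the time-varying optimum, or for certificates that exploit a constant $\theta$.
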